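\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Bbar}{\overline B}
\newcommand{\Dbar}{\overline D}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\theta}{\vartheta}

\title{Maximizers of smooth Bregman divergences\\
and a characterization of Jordan state spaces}
\author{Claude}
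\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A local maximizer $P$ of the information divergence from an exponential family can be
recovered from the direction of $P-\Pi_P$ alone, where $\Pi_P$ is its projection to the
family. This paper determines all Bregman divergences with this property on convex bodies of
dimension at least two. The generator is assumed to be continuous, strictly convex, steep, zero
at the extreme points, and $C^3$ with positive definite Hessian in the interior. Then either
the body is an ellipsoid and the generator is radial, or the body is the state space of a
Euclidean Jordan algebra and the generator is a multiple of the negative von Neumann entropy.
\end{abstract}

\tableofcontents

\section{Introduction}

Consider an exponential family $\Ecal$ of positive codimension on a finite set $Z$, with
reference measure~$\nu$. Write $\Pi_P$ for the reverse information projection of a probability
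measure (pm) $P$ to the closure of~$\Ecal$. Ay~\cite{Ay} asked which pm's maximize the
information divergence $D(P\|\Ecal)=D(P\|\Pi_P)$.

The first order conditions of this problem~\cite{Ay,Matus} have a remarkable consequence.
Rescale $P-\Pi_P$ to a vector $u$ whose positive and negative parts $u^+,u^-$ are pm's. If $P$
is a local maximizer, then
\begin{equation}\label{eq:classical}
  P=u^+ .
\end{equation}
Thus $P$ can be recovered from the direction of $P-\Pi_P$ without knowing~$\Ecal$. On this
basis, Rauh~\cite{Rauh} and Mat\'u\v s and Rauh~\cite{MR} reduced Ay's problem to the
maximization of the explicit function $\Dbar(u)=\sum_z u(z)\ln(|u(z)|/\nu(z))$.

To find the reason for this reduction, Rauh and Mat\'u\v s~\cite{RM} passed to Bregman
divergences. They showed that an equivalent problem about directions always exists. However,
the role of $u^+$ is then played by a point $\Phi(u)$ that solves a further optimization
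problem. They conjectured that this point is unique. Even when it is, it may move as the
reference measure changes. So the general theory does not explain~\eqref{eq:classical}. Since
the definitions make sense on any convex body, one is led to the following question.

\begin{problem}\label{prob}
Find all convex bodies and all Bregman divergences on them for which a local maximizer $P$ of
the divergence from a Bregman family is determined by the direction of $P-\Pi_P$.
\end{problem}

Theorem~\ref{thm:main} solves Problem~\ref{prob} in dimension at least two for \emph{regular}
generators. These are steep, strictly convex functions that vanish at the extreme points and
are $C^3$ with positive definite Hessian in the interior. Apart from radial functions on balls,
the only solutions are the relative entropies on the state spaces of Euclidean Jordan algebras,
up to a factor. These include classical probability and real, complex and quaternionic quantum
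theory. Hence the recoverability of maximizers forces both the shape of the state space and,
except on balls, the logarithm. No symmetry, spectral decomposition, separability or data
processing inequality is assumed. Examples show that neither the smoothness nor the
normalization at the extreme points can be omitted. On a simplex with at least three vertices
both can be omitted, and the information divergence is the only solution up to a factor
(Corollary~\ref{cor:simplex}). The uniqueness conjecture of~\cite{RM} is neither used nor
decided here.

Earlier characterizations start from other hypotheses. On the simplex, Jiao et al.~\cite{Jiao}
singled out the information divergence among Bregman divergences by a sufficiency condition.
Harremo\"es~\cite{Har1,Har2} studied sufficiency and monotonicity on convex bodies and
conjectured that conditions of this kind lead to Jordan algebras. Jordan state spaces have been
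characterized by homogeneity and self-duality (Koecher and Vinberg, see~\cite{FK}), by
spectrality together with further axioms~\cite{AS,BH}, and recently by capacity saturation and
third order regularity of a particular operational entropy~\cite{PIO}. The last part of the
proof below reads off a product from a third derivative. This idea goes back to Koecher, and it
is applied to an entropy in~\cite{PIO}. The main work here is to get from a statement about
maximizers to a point where it applies. In the converse direction, a quantum version of Ay's
conditions is due to Weis and Knauf~\cite{WK}.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:Bbar} describes the maximizers for
families of codimension one and states the main theorem. Section~\ref{sec:diam} derives a
grouping rule for the generator, and Section~\ref{sec:class} completes the classification.
Section~\ref{sec:classical} returns to the simplex and to the function~$\Dbar$, and it
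discusses the hypotheses.

\section{Preliminaries: Bregman families and Jordan algebras}
\label{sec:prelim}

Let $K\subset\Rb^n$, $n\ge2$, be compact and convex with nonempty interior~$K^\circ$. A
\emph{chord} is an intersection of $K$ with a line that contains more than one point. A
function $H:K\to\Rb$ is a \emph{generator} if the following two conditions hold.
\begin{enumerate}
\item[(H1)] $H$ is continuous and strictly convex on $K$ and differentiable on~$K^\circ$.
\item[(H2)] $H$ is \emph{steep}: if $P$ is an end point of a chord and $Q$ is another point of
  that chord, then $[H(P+\epsilon(Q-P))-H(P)]/\epsilon\to-\infty$ as $\epsilon\downarrow0$.
\end{enumerate}
The generator is \emph{regular} if, in addition:
\begin{enumerate}
\item[(H3)] $H$ is $C^3$ on $K^\circ$, and its Hessian is positive definite.
\item[(H4)] $H$ vanishes at the extreme points of~$K$.
\end{enumerate}
Condition (H4) says that pure states have zero entropy. The derivatives $H'(x)$, $H''(x)$ and
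$H'''(x)$ are regarded as multilinear forms. By convexity, $H'$ is continuous. For a linear
form $\theta$ put $H_\theta=H-\theta$. By (H2), $H_\theta$ takes its minimum in~$K^\circ$, and
so $H'$ maps $K^\circ$ bijectively onto the space of linear forms.

The \emph{Bregman divergence} of $P\in K$ from $Q\in K^\circ$ is
$B(P,Q)=H(P)-H(Q)-H'(Q)(P-Q)$. A linear subspace $\Ncal\neq\{0\}$ and a linear form $\theta$
define the \emph{Bregman family}
\[
  \Ecal=\{Q\in K^\circ: H'(Q)\text{ agrees with }\theta\text{ on }\Ncal\}.
\]
Let $B(P,\Ecal)=\inf_{Q\in\Ecal}B(P,Q)$, and let $\Pi_P$ be the minimizer of $H_\theta$ on
$K\cap(P+\Ncal)$. Adding an affine function to $H$ changes neither $B$ nor the collection of
Bregman families.

\begin{proposition}\label{prop:pyth}
$B(P,\Ecal)=H_\theta(P)-H_\theta(\Pi_P)$ for all $P\in K$.
\end{proposition}
\begin{proof}
With $\xi=H'(Q)$ one has $B(P,Q)=H(P)+\max_{X\in K}[\xi(X-P)-H(X)]$. As $Q$ runs
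through~$\Ecal$, the form $\xi$ runs through $\theta+\Ncal^\perp$. Since $K$ is compact, the
infimum over $\xi$ and the maximum over $X$ can be exchanged \cite[Corollary~37.3.2]{Rock}. The
infimum of $\xi(X-P)$ is $\theta(X-P)$ if $X-P\in\Ncal$, and it is $-\infty$ otherwise.
\end{proof}

If two distinct points differ by an element of $\Ncal$, then at most one of them has divergence
zero. Hence every local maximizer $P$ of $B(\cdot,\Ecal)$ satisfies $P\ne\Pi_P$.

\begin{example}
In~\cite{RM}, $K$ is the simplex $\Pcal(Z)$ of pm's on $Z$, and $H(P)=\sum_z\beta_z(P(z))$ with
strictly convex differentiable functions $\beta_z$ such that $\beta_z'(0+)=-\infty$. This is a
generator whenever all $\beta_z(0+)$ are finite. There, $\theta$ is absorbed into
the~$\beta_z$. For $\beta_z(x)=x\ln x$, the family $\Ecal$ is an exponential family with
reference measure $\nu=\exp\theta$.
\end{example}

Let $V$ be a Euclidean space with a commutative bilinear product $\circ$ and a unit~$e$, and
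assume that all maps $L_x:y\mapsto x\circ y$ are self-adjoint. Expanding both sides shows
\begin{equation}\label{eq:comm}
  \ip{[L_x,L_y]p}{q}=\ip{x}{[L_q,L_p]y}.
\end{equation}
If $[L_x,L_{x\circ x}]=0$ for all $x$, then $V$ is a \emph{Euclidean Jordan algebra}. The
following facts about such algebras can be found in~\cite{FK}.

A \emph{frame} is a system of orthogonal primitive idempotents $c_1,\dots,c_r$ with sum~$e$.
The number $r$ is the \emph{rank} of~$V$. Every $x$ can be written as $\sum_i\lambda_ic_i$ in
some frame, and $\tr x=\sum_i\lambda_i$ and $f(x)=\sum_if(\lambda_i)c_i$ are well defined. The
elements with all $\lambda_i\ge0$ form a self-dual cone $V_+$, whose extreme rays are spanned
by the primitive idempotents. The maps $[L_x,L_y]$ are derivations. If $[L_x,L_y]=0$, then $x$
and $y$ can be written in a common frame.

\begin{example}
The \emph{state space} of $V$ is $K=\{x\in V_+:\tr x=1\}$. Its faces are the state spaces of
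the subalgebras $V_c=\{x:c\circ x=x\}$, where $c$ is an idempotent. The negative von Neumann
entropy $H(x)=\sum_i\lambda_i\ln\lambda_i$ is a regular generator. Its gradient with respect to
the inner product $\tr(x\circ y)$ is $\ln x+e$, and (H2) follows by applying this in each face.
For $V=\Rb^Z$ one obtains $\Pcal(Z)$, and for the Hermitian matrices one obtains the density
matrices. The state spaces of rank two are the Euclidean balls.
\end{example}

\section{The function $\Bbar$ and the main theorem}
\label{sec:Bbar}

Let $\|\cdot\|$ be the norm with unit ball $K-K$, and let $S$ be its unit sphere. On the
simplex, this is the total variation norm. For $u\in S$ let $\Fcal_{u,\theta}$ be the Bregman
family with $\Ncal=\Rb u$. Its \emph{positive side} $K^+_{u,\theta}$ consists of those $P\in K$
for which $P-\Pi_P$ is a positive multiple of~$u$. Following~\cite{RM}, put
\[
  \Bbar_\theta(u)=\sup\{B(P,\Fcal_{u,\theta}):P\in K^+_{u,\theta}\}.
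\]
To separate the roles of $u$ and $\theta$, define for $v\in K-K$
\[
  \omega(v)=\max\{H(P)-H(P-v): P\in K,\ P-v\in K\},
\]
and let $M(v)$ be the set of those $P$ at which this maximum is attained.

\begin{lemma}\label{lem:Bbar}
For every generator,
\begin{equation}\label{eq:Bbar}
  \Bbar_\theta(u)=\max_{0\le t\le1}\,[\omega(tu)-t\theta(u)]>0 .
\end{equation}
The maximizers of $B(\cdot,\Fcal_{u,\theta})$ on $K^+_{u,\theta}$ are the elements of the sets
$M(tu)$, where $t$ attains the maximum in~\eqref{eq:Bbar}. They are local maximizers of
$B(\cdot,\Fcal_{u,\theta})$ on~$K$.
\end{lemma}
\begin{proof}
Consider $f(P,t)=H_\theta(P)-H_\theta(P-tu)$ on the compact set where $t\ge0$ and
$P,P-tu\in K$. By (H2), $f$ takes positive values. For fixed $P$, its maximum over $t$ is
$B(P,\Fcal_{u,\theta})$ if $P\in K^+_{u,\theta}$, and it is zero otherwise. Maximizing first
over $P$ instead gives the first two statements.

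Let $P$ be a maximizer on $K^+_{u,\theta}$, and suppose that $P_k\to P$ with
$B(P_k,\Fcal_{u,\theta})>\Bbar_\theta(u)$. Then $\Pi_{P_k}=P_k+s_ku$ with $s_k\ge0$. A limit
point $s$ of $(s_k)$ satisfies $H_\theta(P)-H_\theta(P+su)\ge\Bbar_\theta(u)>0$. This is
impossible, because $H_\theta$ increases from $\Pi_P$ in the direction~$u$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $H$ be a regular generator on a convex body $K$ of dimension at least two. The following
statements are equivalent.
\begin{enumerate}
\item[(i)] There is a map $\Phi:S\to K$ such that, for every Bregman family $\Ecal$, every
  local maximizer $P$ of $B(\cdot,\Ecal)$ satisfies
  $P=\Phi\big((P-\Pi_P)/\|P-\Pi_P\|\big)$.
\item[(ii)] For every $u\in S$, the maximizer of $B(\cdot,\Fcal_{u,\theta})$ on
  $K^+_{u,\theta}$ is unique and does not depend on~$\theta$.
\item[(iii)] After an affine change of coordinates, one of the following holds:
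  \begin{enumerate}
  \item[(a)] $K$ is the Euclidean unit ball, and $H(x)$ depends only on $|x|$.
  \item[(b)] $K$ is the state space of a Euclidean Jordan algebra of rank at least three, and
    $H$ is a positive multiple of the negative von Neumann entropy.
  \end{enumerate}
\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:Bbar}, (i) implies (ii) for every generator. The implication from (ii) to
(iii) takes up most of the next two sections. The implication from (iii) to (i) is proved at
the end of Section~\ref{sec:class}.

\section{Diameters and the grouping rule}
\label{sec:diam}

In this section $H$ is a generator that satisfies (ii), and $\Phi(u)$ denotes the maximizer
in~(ii). Regularity is not needed.

\begin{lemma}\label{lem:Phi}
Let $u\in S$. Then $M(tu)=\{\Phi(u)\}$ for $0<t<1$, and $\Phi(u)\in M(u)$. The map $\Phi$ is
continuous.
\end{lemma}
\begin{proof}
Let $P=\Phi(u)$ and $\ell=\max\{t:P-tu\in K\}\le1$. If $\theta(u)=-c<0$, then
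\[
  \omega(u)+c\le\Bbar_\theta(u)=B(P,\Fcal_{u,\theta})\le2\max|H|+\ell c .
\]
Letting $c\to\infty$ shows $\ell=1$. Given $0<t<1$, choose $\theta$ such that $\theta(u)$ is a
subgradient of $s\mapsto H(P+su)$ at $s=-t$. Then $\Pi_P=P-tu$, and so
\[
  \Bbar_\theta(u)=H(P)-H(P-tu)-t\theta(u)\le\omega(tu)-t\theta(u).
\]
Thus $t$ attains the maximum in~\eqref{eq:Bbar}, and $M(tu)=\{P\}$ by Lemma~\ref{lem:Bbar}
and~(ii). If $X,X-u\in K$, then $H(X)-H(X-tu)\le H(P)-H(P-tu)$, and $t\to1$ gives $P\in M(u)$.

Let $u_k\to u$ in $S$ with $\Phi(u_k)\to\tilde P$ and $0<\epsilon_k=\|u_k-u\|<1$. The vector
$u/2+(u_k-u)/(2\epsilon_k)$ has norm at most one, so it equals $X_k-Y_k$ with $X_k,Y_k\in K$.
The points $(1-\epsilon_k)P+\epsilon_kX_k$ and $(1-\epsilon_k)(P-u/2)+\epsilon_kY_k$ lie
in~$K$, differ by $u_k/2$, and converge to $P$ and $P-u/2$. Comparing them with $\Phi(u_k)$ and
$\Phi(u_k)-u_k/2$ shows $\tilde P\in M(u/2)$. Hence $\tilde P=P$.
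\end{proof}

The next result provides an analogue of the decomposition into positive and negative parts.

\begin{proposition}\label{prop:unique}
Every $u\in S$ has a unique representation $u=u^+-u^-$ with $u^+,u^-\in K$. Consequently,
$u^+=\Phi(u)$ and $u^-=\Phi(-u)$.
\end{proposition}
\begin{proof}
Choose a linear form $\alpha$ with $\alpha(u)=1=\max_{K-K}\alpha$. Let $F_1$ and $F_0$ be the
faces of $K$ on which $\alpha$ is maximal and minimal. Then $F_1-F_0\subseteq S$, and two
points $P,R\in K$ satisfy $\alpha(P-R)=1$ only if $P\in F_1$ and $R\in F_0$. Let $U$ be the
space of vectors that are parallel to the affine hulls of both faces. It suffices to show
$U=\{0\}$.

Pick $x_i$ in the relative interior $\ri F_i$, and put $A_i=K\cap(x_i+U)$. This is a convex
body in $x_i+U$. If $P,R\in K$ and $P-R\in A_1-A_0$, then $(P-x_1)-(R-x_0)\in U$. So $P-x_1$
and $R-x_0$ are parallel to both faces, which means $P\in A_1$ and $R\in A_0$. In particular,
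$\Phi(v)-v\in A_0$ for all $v\in A_1-A_0$.

Fix $P\in\ri A_1$. The continuous map $v\mapsto P-(\Phi(v)-v)$ sends $A_1-A_0$ into itself. By
Brouwer's theorem it has a fixed point~$v$, and then $\Phi(v)=P$. Let $R=P-v\in A_0$. Since
$P\in M(v)$,
\begin{equation}\label{eq:partner}
  H(P+w)-H(P)\le H(R+w)-H(R)\quad\text{for small $w\in U$ with $R+w\in A_0$.}
\end{equation}
The left hand side is $O(|w|)$. If $R$ were in the relative boundary of $A_0$, then (H2) would
contradict~\eqref{eq:partner} for $w$ pointing into $\ri A_0$. Thus $R\in\ri A_0$. Moreover,
by~\eqref{eq:partner}, every subgradient of $H|_{A_1}$ at $P$ is a subgradient of $H|_{A_0}$
at~$R$. Here subgradients are linear forms on~$U$.

Call two points of $\ri A_1$ and $\ri A_0$ \emph{partners} if $H|_{A_1}$ and $H|_{A_0}$ have a
common subgradient at these points. By strict convexity, $R$ is the only partner of~$P$. As $P$
was arbitrary, all partners $P,R$ satisfy $\Phi(P-R)=P$. By symmetry they also satisfy
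$\Phi(R-P)=R$, and so equality holds in~\eqref{eq:partner}. It follows that $P+w$ and $R+w$ are
partners for all small $w\in U$. Hence $P+w=\Phi(P-R)=P$, and $U=\{0\}$.
\end{proof}

The segment $[u^-,u^+]$ is the \emph{diameter} in direction~$u$. Its points are written as
$u_t=tu^++(1-t)u^-$. The diameter and its direction are called \emph{inner} if the diameter
meets~$K^\circ$. In this case $u_t\in K^\circ$ for $0<t<1$. A \emph{test} for $u$ is an affine
function $a:K\to[0,1]$ with $a(u^+)=1$ and $a(u^-)=0$. Its linear part is denoted by~$a'$.
Tests correspond to supporting hyperplanes of $K-K$ at~$u$. Thus $[R,P]$ is a diameter if and
only if some affine function $K\to[0,1]$ is $1$ at $P$ and $0$ at~$R$.

By Lemma~\ref{lem:Phi}, $u^+\in M((1-t)u)$. This can be written as
\begin{equation}\label{eq:shift}
  H(u^++w)-H(u^+)\le H(u_t+w)-H(u_t)\qquad\text{whenever } u^++w,\ u_t+w\in K .
\end{equation}

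\begin{proposition}\label{prop:group}
There is a function $\psi:[0,1]\to\Rb$ such that
\begin{equation}\label{eq:group}
  H(u_t)=tH(u^+)+(1-t)H(u^-)+\psi(t)\qquad\text{for all $u\in S$ and $0\le t\le1$.}
\end{equation}
It is continuous, strictly convex and differentiable on $(0,1)$, with $\psi(0)=0$,
$\psi(1-t)=\psi(t)$ and $\psi'(1-)=+\infty$. An inner direction $u$ has a unique test~$a$, and
\begin{equation}\label{eq:egeo}
  H'(u_t)-\psi'(t)\,a'\quad\text{does not depend on $t\in(0,1)$.}
\end{equation}
\end{proposition}
\begin{proof}
Fix $0<t<1$. Since $u^\pm$ depend continuously on $u$, the inner directions form an open subset
of~$S$. Let $u$ be inner, let $\tilde u\to u$ in $S$, and put $d=\tilde u-u$ and
$p=\tilde u^+-u^+$. Then $p\to0$, but no bound of the form $p=O(|d|)$ is available. Apply
\eqref{eq:shift} to $u$ with $w=p$, and to $\tilde u$ with $w=-p$:
\[
  H(\tilde u_t)-H(\tilde u_t-p)\le H(\tilde u^+)-H(u^+)\le H(u_t+p)-H(u_t).
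\]
Here $\tilde u_t-p=u_t-(1-t)d$ and $u_t+p=\tilde u_t+(1-t)d$. By continuity of~$H'$, the two
bounds agree up to $o(|d|)$, and
\begin{align}
  H(\tilde u^+)-H(u^+)&=H(\tilde u_t)-H(u_t)+(1-t)H'(u_t)d+o(|d|),\label{eq:plus}\\
  H(\tilde u^-)-H(u^-)&=H(\tilde u_t)-H(u_t)-tH'(u_t)d+o(|d|).\label{eq:minus}
\end{align}
The second line is the first one for $-u$, $-\tilde u$ and $1-t$.

Let $g(u)=H(u_t)-tH(u^+)-(1-t)H(u^-)$, and extend $g$ to a continuous function on
$\Rb^n\setminus\{0\}$ that is constant on rays. Adding \eqref{eq:plus} and \eqref{eq:minus}
with weights $t$ and $1-t$ shows that $g$ has derivative zero on the open cone $\Omega$ of
inner directions. Hence $g(\Omega)$ is countable.

Every nonzero vector outside $\Omega$ is parallel to a segment in $\partial K$. By the theorem
of Ewald, Larman and Rogers~\cite{ELR}, the unit vectors parallel to segments in the boundary
of a convex body in $\Rb^n$ form a set of $\sigma$-finite $(n-2)$-dimensional Hausdorff
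measure. So $\Rb^n\setminus\Omega$ has $\sigma$-finite $(n-1)$-dimensional measure, and almost
every line of a given direction meets it in a countable set \cite[Theorem~7.7]{Mattila}. On
such a line, if it avoids the origin, $g$ is continuous with countably many values and
therefore constant. By continuity, $g$ is constant on every line that avoids the origin. As
$n\ge2$, it is constant. This proves~\eqref{eq:group}. The symmetry of $\psi$ follows on
replacing $u$ by~$-u$. Its other properties follow from (H1) and (H2) along an inner diameter.

Subtracting \eqref{eq:minus} from \eqref{eq:plus} shows that $H'(u_t)d$ is independent of $t$
up to $o(|d|)$. Thus, for $s\neq t$, the form $\xi=H'(u_t)-H'(u_s)$ satisfies
$\xi(\tilde u-u)=o(|\tilde u-u|)$. With $\tilde u=v/\|v\|$ this becomes
\[
  \xi(v)=\xi(u)\,\|v\|+o(|v-u|)\qquad(v\to u).
\]
By~\eqref{eq:group}, $\xi(u)=\psi'(t)-\psi'(s)\ne0$. So the norm is differentiable at~$u$, with
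derivative $\xi/\xi(u)$. The linear part of any test for $u$ is a subgradient of the norm
at~$u$. Hence the test $a$ is unique, and $\xi=(\psi'(t)-\psi'(s))\,a'$.
\end{proof}

\begin{lemma}\label{lem:sametest}
Inner directions $u,\tilde u$ with $u^+=\tilde u^+$ have the same test.
\end{lemma}
\begin{proof}
Let $a,\tilde a$ be the tests, and let $w=\tilde u^--u^-$. Then $\tilde u_t-u_t=(1-t)w$. By
convexity and~\eqref{eq:egeo}, there is a constant $c$ such that
\[
  0\le\big(H'(\tilde u_t)-H'(u_t)\big)w=c-\psi'(t)\big(\tilde a(u^-)+a(\tilde u^-)\big)
  \qquad(0<t<1).
\]
Since $\psi'(1-)=+\infty$ and tests are non-negative, $a(\tilde u^-)=0$. Thus $a$ is a test
for~$\tilde u$.
\end{proof}

\begin{lemma}\label{lem:far}
Let $x\in K^\circ$, and let $P$ maximize $B(\cdot,x)$ on~$K$. Then $P$ is an extreme point, and
$x$ lies on a diameter with end point~$P$.
\end{lemma}
\begin{proof}
The first claim follows from strict convexity. For $\theta=H'(x)$, the function $H_\theta$ is
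maximal at $P$ and minimal at~$x$. Hence $P\in M(P-x)$. As $0<\|P-x\|<1$, Lemma~\ref{lem:Phi}
gives $P=u^+$ for $u=(P-x)/\|P-x\|$.
\end{proof}

\section{Classification of the generators}
\label{sec:class}

Now let $H$ be a regular generator that satisfies~(ii). By (H3), $\psi''>0$. By (H4) and strict
convexity, $H\le0$, and the set of extreme points equals the compact set $\{H=0\}$. Choose the
minimizer of $H$ as the origin. On an inner diameter,
\begin{equation}\label{eq:b}
  B(u^+,u_t)=b(t):=-\psi(t)-(1-t)\psi'(t),
\end{equation}
and $b$ is strictly decreasing, because $b'(t)=-(1-t)\psi''(t)$.

Every extreme point $P$ maximizes $B(\cdot,0)=H-H(0)$. By Lemma~\ref{lem:far}, there is a
diameter $[P^*,P]$ through the origin. By~\eqref{eq:b},
\begin{equation}\label{eq:tau}
  0=\tau P+(1-\tau)P^*,
\end{equation}
where $\tau=b^{-1}(-H(0))$ does not depend on~$P$. Differentiating~\eqref{eq:group} at $t=\tau$
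gives $\psi'(\tau)=H(P^*)\le0$. Since $\psi'(1/2)=0$, it follows that $\tau\le1/2$, with
equality if and only if $P^*$ is extreme. After multiplying $H$ by a positive constant, one may
assume $\tau(1-\tau)\psi''(\tau)=1$.

Let $a_P$ be the test of $[P^*,P]$, and let $F_P=\{x\in K:a_P(x)=0\}$. For each $R\in F_P$, the
segment $[R,P]$ is a diameter with test~$a_P$. Differentiating~\eqref{eq:egeo} therefore gives
\begin{equation}\label{eq:hess}
  H''(x)(P-x,\cdot)=(1-t)\psi''(t)\,a_P',\qquad t=a_P(x),
\end{equation}
for all $x\in K^\circ\cap\conv(\{P\}\cup F_P)$.

Put $G=H''(0)$, and equip $V=\Rb\times\Rb^n$ with the inner product
\[
  \ip{(\alpha,x)}{(\beta,y)}=\tau\big(\alpha\beta+G(x,y)\big).
\]
Write $\hat x=(1,x)$, and let $C$ be the cone generated by $\{\hat x:x\in K\}$. At $x=0$,
equation~\eqref{eq:hess} says $a_P'=\tau G(P,\cdot)$. Together with $a_P(0)=\tau$, this yields
\begin{equation}\label{eq:test}
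  a_P(x)=\ip{\hat P}{\hat x}.
\end{equation}

\begin{lemma}\label{lem:selfdual}
The cone $C$ equals its dual cone $C^*$.
\end{lemma}
\begin{proof}
By~\eqref{eq:test}, $C\subseteq C^*$. Let $y\in\partial K$ and $x_k=(1-1/k)y$. By (H2),
\[
  B(0,x_k)=H(0)-H(x_k)+H'(x_k)x_k\to\infty .
\]
Let $P_k$ maximize $B(\cdot,x_k)$. By Lemmas~\ref{lem:far} and~\ref{lem:sametest}, $x_k$ lies
on a diameter with end point $P_k$ and test~$a_{P_k}$. Hence
$b(a_{P_k}(x_k))=B(P_k,x_k)\to\infty$, and so $\ip{\hat P_k}{\hat x_k}\to0$. A limit point $P$
of $(P_k)$ satisfies $\ip{\hat P}{\hat y}=0$. Thus the interior of $C^*$ contains no boundary
point of~$C$. As it is connected and meets $C$, it is contained in~$C$.
\end{proof}

\begin{lemma}\label{lem:dichotomy}
If $\tau=1/2$, then case (a) of Theorem~\ref{thm:main} holds. If $\tau<1/2$, then
$\psi(t)=t\ln t+(1-t)\ln(1-t)$.
\end{lemma}
\begin{proof}
Let $\tau=1/2$. From $a_P(P)=1$ follows $G(P,P)=1$ for all extreme points. So $C$ is contained
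in the cone over the unit ball of~$G$. Both cones are self-dual, and hence they are equal.
By~\eqref{eq:group}, $H(sP)=\psi((1+s)/2)$ for all unit vectors $P$ and $|s|\le1$.

Let $\tau<1/2$. Choose an extreme point $P$ and an extreme point $R\in F_P$. Then $R\ne P^*$,
so $0,P,R$ span a triangle. By~\eqref{eq:test}, $P\in F_R$. Thus, at every $x$ in the relative
interior of this triangle, \eqref{eq:hess} holds both for $P$ and for~$R$. With $t=a_P(x)$ and
$s=a_R(x)$, the symmetry of the Hessian gives
\[
  t(1-t)\psi''(t)=-H''(x)(P-x,R-x)=s(1-s)\psi''(s).
\]
The pair $(t,s)$ ranges over the open triangle with vertices $(1,0)$, $(0,1)$
and~$(\tau,\tau)$. Hence $t(1-t)\psi''(t)$ is locally constant on $(0,1)$, and so it equals
one. The claim follows from $\psi(0)=\psi(1)=0$.
\end{proof}

Assume $\tau<1/2$. Define a commutative product on $V$ by requiring, for $X_i=(\alpha_i,x_i)$,
\begin{multline*}
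  \ip{X_1\circ X_2}{X_3}=\tau^2\big[\alpha_1\alpha_2\alpha_3
  +\alpha_1G(x_2,x_3)+\alpha_2G(x_1,x_3)+\alpha_3G(x_1,x_2)\\
  -H'''(0)(x_1,x_2,x_3)\big].
\end{multline*}
The right hand side is symmetric, so all $L_X$ are self-adjoint. The element $e=(1/\tau,0)$ is
a unit, and it lies in the interior of~$C$.

\begin{lemma}\label{lem:orth}
If $X,Y\in C$ and $\ip XY=0$, then $X\circ Y=0$.
\end{lemma}
\begin{proof}
Write $X$ as a positive combination of vectors $\hat P$ with $P$ extreme. Each of them is
orthogonal to~$Y$. So it suffices to treat $X=\hat P$ and $Y=\hat R$ with $R\in F_P$. For
$0\le s<1$, equation~\eqref{eq:hess} applies to $x=sR$, where $a_P(x)=(1-s)\tau$. By
Lemma~\ref{lem:dichotomy} it reads
\[
  H''(sR)(P-sR,\cdot)=\frac{G(P,\cdot)}{1-s}.
\]
The derivative at $s=0$ gives $H'''(0)(P,R,\cdot)=G(P+R,\cdot)$. Moreover, $1+G(P,R)=0$
by~\eqref{eq:test}. Inserting both identities into the definition shows $\hat P\circ\hat R=0$.
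\end{proof}

The next argument is adapted from the proof of the Koecher--Vinberg theorem
\cite[Section~III.3]{FK}.

\begin{proposition}\label{prop:jordan}
$(V,\circ)$ is a Euclidean Jordan algebra, and $C=V_+$.
\end{proposition}
\begin{proof}
Let $\mathfrak g$ be the Lie algebra of the group of linear automorphisms of~$C$. By a theorem
of Schneider and Vidyasagar~\cite{SV}, a linear map $A$ satisfies $\exp(sA)C\subseteq C$ for
all $s\ge0$ if and only if $\ip{AX}{Y}\ge0$ for all orthogonal $X\in C$ and $Y\in C^*$. By
Lemmas~\ref{lem:selfdual} and~\ref{lem:orth}, such pairs satisfy
$\ip{L_WX}{Y}=\ip{W}{X\circ Y}=0$ for every $W\in V$. Hence $L_W\in\mathfrak g$.

If $A\in\mathfrak g$ and $Ae=0$, then the maps $\exp(sA)$, $s\in\Rb$, preserve the convex body
$C\cap(e-C)$, and so they are uniformly bounded. If $A$ is also self-adjoint, this forces
$A=0$. Therefore every self-adjoint $A\in\mathfrak g$ equals $L_{Ae}$.

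Let $\Delta=[L_X,L_Y]$ with $X,Y\in V$. This map is skew-adjoint, belongs to $\mathfrak g$, and
satisfies $\Delta e=0$. So $[\Delta,L_W]$ is a self-adjoint element of $\mathfrak g$ that maps
$e$ to $\Delta W$. Thus $[\Delta,L_W]=L_{\Delta W}$, and in particular
$\Delta(W\circ W)=2W\circ\Delta W$. It follows that
\[
  -\ip{W\circ W}{\Delta W}=\ip{\Delta(W\circ W)}{W}=2\ip{W\circ W}{\Delta W}.
\]
Hence $\ip{[L_X,L_Y]W}{W\circ W}=0$ for all $X,Y$. By~\eqref{eq:comm},
$[L_{W\circ W},L_W]=0$.

Finally, $\exp W=\exp(L_W)e\in C$ for all $W$, and these elements are dense in~$V_+$. So
$V_+\subseteq C$. Both cones are self-dual, and hence they are equal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (ii). By Lemma~\ref{lem:dichotomy}, only the case $\tau<1/2$ remains. For an extreme
point $P$, equation~\eqref{eq:tau} shows that $e-\hat P$ is a multiple of $(1,P^*)$. By
Lemma~\ref{lem:orth}, $\hat P\circ\hat P=\hat P$. The vectors $\hat P$ span the extreme rays
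of~$V_+$, so they are exactly the primitive idempotents. Thus $x\mapsto\hat x$ identifies $K$
with the state space of~$V$, and the rank is $\tr e=1/\tau>2$.

Let $x=\sum_i\lambda_iP_i$, where the $\hat P_i$ form a frame and $0<\lambda_1<1$. Then
$x=\lambda_1P_1+(1-\lambda_1)R$ with $R\in F_{P_1}$, and \eqref{eq:group} gives
$H(x)=(1-\lambda_1)H(R)+\psi(\lambda_1)$. Induction on the number of nonzero $\lambda_i$ yields
$H(x)=\sum_i\lambda_i\ln\lambda_i$. This proves~(iii).

Now assume (iii). Let $P$ be a local maximizer of $B(\cdot,\Ecal)$, and put $Q=\Pi_P$ and
$v=P-Q$. If $X,X-v\in K$, then $H_\theta(X)-H_\theta(X-v)\le B(X,\Ecal)$, with equality
at~$X=P$. So $P$ is a local maximizer of
\begin{equation}\label{eq:incr}
  X\mapsto H(X)-H(X-v)\qquad\text{on }K\cap(K+v).
\end{equation}
By (H2), $Q$ is not an end point of the chord through $P$ and~$Q$.

In case (a), this means $Q\in K^\circ$. Then $P\in\partial K$, since otherwise $H'(P)=H'(Q)$.
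As $H$ is a strictly increasing function of $|x|$, the point $P$ locally minimizes $|X-v|$ on
the unit sphere. Hence $P=v/|v|$.

In case (b), it means that $P$ lies in the smallest face containing~$Q$. Replace $V$ by the
corresponding subalgebra $V_c$, with the inner product $\tr(x\circ y)$. Then $Q$ is an interior
point. The following step is the commutation principle of~\cite{RSS}. For
$\Delta=[L_x,L_y]$, the automorphisms $\exp(s\Delta)$ preserve the state space and~$H$.
Inserting $X=\exp(s\Delta)P$ in~\eqref{eq:incr} and differentiating gives
$\ip{\Delta P}{\ln Q}=0$. By~\eqref{eq:comm}, $[L_{\ln Q},L_P]=0$. So there is a frame with
$P=\sum_ip_ic_i$ and $Q=\sum_iq_ic_i$.

Varying the positive $p_i$ in~\eqref{eq:incr} shows that $q_i/p_i$ has the same value $t$ for
all $i$ with $p_i>0$. As $P\ne Q$, one has $t<1$ and $Q=tP+(1-t)R$, where the state $R$ is a
combination of the remaining~$c_i$. Thus $v=(1-t)(P-R)$, and $P$ is the positive part of $v$
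divided by its trace. In both cases $P$ depends only on the direction of~$v$, which proves~(i).
\end{proof}

\section{Comparison to the classical case}
\label{sec:classical}

On the simplex, Section~\ref{sec:diam} alone suffices for the classification. The next result
covers all generators of~\cite{RM} with finite $\beta_z(0+)$, and also non-separable ones.

\begin{corollary}\label{cor:simplex}
Let $|Z|\ge3$. A generator on $\Pcal(Z)$, regular or not, satisfies (i) or (ii) if and only if
$B$ is a positive multiple of the information divergence.
\end{corollary}
\begin{proof}
The information divergence satisfies (i), and (i) implies (ii). Assume (ii), and subtract an
affine function so that $H$ vanishes at the vertices. Any two pm's with disjoint supports span
a diameter. Applying \eqref{eq:group} in two ways to a pm with weights $p$, $q$, $1-p-q$ gives
\[
  \psi(p)+(1-p)\,\psi\Big(\frac q{1-p}\Big)=\psi(q)+(1-q)\,\psi\Big(\frac p{1-q}\Big).
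\]
This is the fundamental equation of information. Its continuous solutions with
$\psi(0)=\psi(1)=0$ are the multiples of the binary entropy \cite[Chapter~3]{AD}.
By~\eqref{eq:group} and induction, $H$ is a multiple of $\sum_zP(z)\ln P(z)$.
\end{proof}

Condition (ii) says nothing about the value of the maximum. Nevertheless, it implies an
explicit reduction of the kind found in~\cite{Rauh}. For $u\in S$ put
$\Dbar_\theta(u)=H_\theta(u^+)-H_\theta(u^-)$, and let
$\psi^*(s)=\max_{0\le t\le1}[ts-\psi(t)]$.

\begin{corollary}\label{cor:formula}
If a generator satisfies (ii), then $\Bbar_\theta(u)=\psi^*(\Dbar_\theta(u))$, and every
Bregman family satisfies
\[
  \max_{P\in K}B(P,\Ecal)=\psi^*\Big(\max_{u\in S\cap\Ncal}\Dbar_\theta(u)\Big).
\]
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:Phi} and~\eqref{eq:group},
\begin{equation}\label{eq:omega}
  \omega(tu)=t\big(H(u^+)-H(u^-)\big)-\psi(t).
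\end{equation}
The first claim now follows from~\eqref{eq:Bbar}. By Proposition~\ref{prop:pyth}, the maximum
of $B(\cdot,\Ecal)$ is the maximum of $H_\theta(P)-H_\theta(Q)$ over $P,Q\in K$ with
$P-Q\in\Ncal$. This equals $\max_{u\in S\cap\Ncal}\Bbar_\theta(u)$, and $\psi^*$ is increasing.
\end{proof}

For the negative von Neumann entropy, $\psi^*(s)=\ln(1+\exp s)$, as in the classical case. For
density matrices, \eqref{eq:omega} is the sharp bound on entropy differences of Audenaert et
al.~\cite[Theorem~1]{Aud}; see also~\cite{BLT}. Thus \eqref{eq:Bbar} exhibits the classical
formula for $\Bbar$ as a Legendre transform of that bound.

The following examples show that the implication from (ii) to (iii) needs the uniqueness
in~(ii), some smoothness beyond (H1), and the normalization (H4). In the first two,
$\psi(t)=t\ln t+(1-t)\ln(1-t)$.

\begin{example}[Uniqueness]
On the square $[0,1]^2$, the function $H(x)=\psi(x_1)+\psi(x_2)$ is a regular generator. Given
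$u\in S$, let $P$ be the vertex whose $i$th coordinate is one exactly when the $i$th coordinate
of $u$ is positive. By convexity of $\psi$, it belongs to $M(tu)$ for all~$t$. So $P$ is a
maximizer on $K^+_{u,\theta}$ for all~$\theta$. For $u=(1,0)$, however, a whole edge consists
of maximizers.
\end{example}

\begin{example}[Smoothness]
Let $K$ be the unit ball of a non-Euclidean norm $N$ whose unit sphere is smooth and positively
curved. Let $f(s)=\psi((1+s)/2)$ and $H(x)=f(N(x))$. This generator satisfies (H4), and it
satisfies (H3) away from the origin. Since $f$ is even and strictly convex, for $v\neq0$
\[
  H(P)-H(P-v)\le f(N(P))-f(N(P)-N(v))\le f(1)-f(1-N(v)),
\]
with equality throughout exactly for $P=v/N(v)$. By Lemma~\ref{lem:Bbar}, (ii) holds.
\end{example}

\begin{example}[Normalization]
Let $K$ be a body of constant width one with smooth, positively curved boundary, other than a
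ball. Then $\|\cdot\|$ is the Euclidean norm, $u^+$ is the unique maximizer of
$x\mapsto u\cdot x$, and each diameter is normal to $\partial K$ at both ends. The distance
$\delta(x)$ to $\partial K$ is concave. Choose $0<\rho<1/2$ such that $\delta$ is smooth on
$\{\delta<\rho\}$ and equals $s$ at depth $s\le\rho$ on every inner normal. Let $\varphi$ be
convex and continuous on $[0,\infty)$, smooth on $(0,\infty)$ and zero on $[\rho/2,\infty)$,
with $\varphi'(0+)=-\infty$. Then
\[
  H(x)=|x|^2+\varphi(\delta(x))
\]
satisfies (H1)--(H3). Let $P-Q=tu$ with $t>0$. The difference
$|P|^2-|Q|^2=2t\,u\cdot P-t^2$ is maximal only for $P=u^+$. Moreover,
$\delta(Q)\le\min\{\delta(P)+t,1-t\}$, and so
\[
  \varphi(\delta(P))-\varphi(\delta(Q))\le\varphi(0)-\varphi(\min\{t,1-t\}),
\]
with equality for $P=u^+$. Hence $M(tu)=\{u^+\}$, and (ii) holds. The body $K$ is strictly
convex and not centrally symmetric, so it is not a Jordan state space.
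\end{example}

A classification of the generators with property (ii) that are not regular is left open.

\end{document}
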